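\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Tsallis Entropy as the Value of Information\\ in Latent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent whose reward contains a latent factor that depends on her action and can be learned only by acting. She maximizes expected reward and receives no bonus for exploring. When the latent factor consists of rare, narrow and large opportunities, we prove that her Bayes-optimal value converges, after subtracting an explicit constant, to the value of the exploratory control problem with Tsallis entropy. In the linear-quadratic case, the actions of every asymptotically optimal strategy become $q$-Gaussian. The index $q$ is the exponent at which the autocorrelation of the latent factor decays. Decay like $1/t$ gives Shannon entropy, short memory gives $q=2$, and no regularizer outside the Tsallis family is a scaling limit. The value is attained by drawing an action from the exploratory policy and holding it until a stop-loss is hit. Finally, we extend the convergence of values to controlled diffusions, where a latent factor in the drift produces a temperature proportional to the marginal value of the state.
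\end{abstract}

\section{Introduction}

Exploratory control is a standard description of reinforcement learning in continuous time. The agent chooses a distribution over actions and is paid a multiple $\lambda$ of its entropy. With Shannon entropy, the optimal policy in a linear-quadratic problem is Gaussian \citep{WZZ}. \citet{DJ} use Tsallis entropy in a model with a latent drift and obtain $q$-Gaussian policies, which have compact support for $q>1$ and heavy tails for $1/3<q<1$. The motivation is that the agent's model is imperfect, and that actions which look suboptimal may reveal how to do better.

That benefit is not part of these models. In \citet{DJ}, for example, the filter of the latent drift is the same under every control, and the entropy stands in for a gain that is never realized. This leaves three basic questions. Is there a learning problem whose optimal solution is exploratory control? If so, what determines the entropy and its weight? And how must a randomized policy be executed in order to earn that entropy?

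We answer these questions for a class of latent factors. We remove the entropy from the criterion of \citet{DJ} and add a model error: a hidden stationary field of temporary opportunities, indexed by time and action. The agent sees the field only at her current action, and only through Brownian noise. This is a Bayesian control problem whose filter is infinite dimensional and depends on the control. We solve it in the limit of rare, narrow and large opportunities. The limit is the Tsallis exploratory problem, with $q$ and $\lambda$ read off from the autocovariance of the field and the signal-to-noise ratio. Every $q\in(1/3,2]$ occurs, including the Shannon case. For $q\leq 1/3$ the Bayesian value diverges, so the restriction $q>1/3$ in \citet{DJ} is also a threshold of the learning problem.

The proof rests on two matching bounds. No strategy can earn more from the field than an explicit concave functional of its action distribution. A simple strategy, which never computes the filter, earns this amount for any prescribed distribution.

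Earlier work on exploratory control takes the regularizer as given. This includes other choices of regularizer \citep{HWZ,BHYZ}, the limit of vanishing temperature \citep{TZZ}, temperature schedules with regret guarantees \citep{STZ}, and combinations with a Bayesian filter \citep{Au,CYZ}. In Bayesian learning problems, entropy has been used to smooth the value function \citep{CT} and to bound it from above \citep{OD}. In economics, logit choice is derived from Gumbel shocks that the agent observes \citep{Rust}, or from an entropic cost of information \citep{MM}. To our knowledge, exploratory control has not previously been obtained as the limit of Bayes-optimal learning with an unregularized criterion, even for Shannon entropy.

Several of our tools come from search theory and bandits. The allocation of effort under an exponential detection law is due to \citet{Koopman}, and the scanning of Brownian channels goes back to \citet{PR}. Our stop-loss is the switching rule of \citet{LPXG} and \citet{BK}, applied to randomly drawn actions. Our upper bound uses a change of measure in the manner of \citet{LR}. Concave functions of sampling frequencies also appear in relaxations of restless and recharging bandits \citep{Whittle,KI}. The field is a space-time version of the infinite-server model of long memory in \citet{Cox}.

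Section \ref{sec:model} presents the standard, exploratory and learning problems. Section \ref{sec:relation} states the main result, and Section \ref{sec:info} gives the two bounds behind it. Section \ref{sec:diffusion} treats controlled diffusions, and Section \ref{sec:conclusion} discusses what remains open. The appendix holds the longer proofs.

\section{Continuous-Time Model}\label{sec:model}

We recall the two problems of \citet{DJ} in the form that we need, and then introduce the learning problem.

\subsection{Standard Control Model}

Fix $T>0$ and $\sigma>0$. Let $A$ be a latent process with $\E\int_0^TA_t^2\,dt<\infty$, not necessarily Markov or Gaussian, and let $W^{(1)}$ be an independent Brownian motion. The unaffected and controlled states are
\[
Y_t=Y_0+\int_0^tA_s\,ds+\sigma W^{(1)}_t,\qquad X^\nu_t=Y_t+\int_0^t\gamma_s\nu_s\,ds,
\]
with $Y_0$ constant, and $\mcF^Y$ is the filtration of $Y$. The performance criterion is
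\[
J_0^\nu=\E\Big[-B(X_T^\nu)^2+\int_0^T\big(D_tX_t^\nu\nu_t-C_t(X_t^\nu)^2-K_t\nu_t^2\big)dt\Big],
\]
where $\gamma,C,D,K$ are deterministic and continuous and $K>0$. We assume that the Riccati equation
\[
\frac{d}{dt}h^{(2)}_t=C_t-\frac{(2\gamma_th^{(2)}_t+D_t)^2}{4K_t},\qquad h^{(2)}_T=-B,
\]
has a solution on $[0,T]$. With $b_t=\gamma_t(2\gamma_th^{(2)}_t+D_t)/(2K_t)$, define
\[
h^{(1)}_t=\E\Big[\int_t^T2e^{\int_t^sb_r\,dr}h^{(2)}_sA_s\,ds\,\Big|\,\mcF^Y_t\Big],\qquad
\mu^\nu_t=\frac{\gamma_th^{(1)}_t+(2\gamma_th^{(2)}_t+D_t)X^\nu_t}{2K_t}.
\]
Applying It\^o's formula to $h^{(1)}X^\nu+h^{(2)}(X^\nu)^2$ and completing the square gives
\begin{equation}\label{eq:square}
J_0^\nu=H^{(0)}-\E\int_0^TK_t(\nu_t-\mu^\nu_t)^2\,dt,
\end{equation}
where $H^{(0)}$ does not depend on $\nu$. This holds for every square integrable $\nu$ that is progressive for a filtration in which $\mcF^Y$-martingales remain martingales. The optimal control $\nu^*$ solves $\nu=\mu^\nu$, and we denote its state by $X^*$.

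\subsection{Control Model with Exploration}

Let $s_q(p)=(p-p^q)/(q-1)$ for $q\neq1$ and $s_1(p)=-p\log p$. The Tsallis entropy of a density $\pi$ is $S_q[\pi]=\int s_q(\pi(y))\,dy$. For an $\mcF^Y$-adapted process of densities $\pi_t$ with means $\bar\nu_t$, the exploratory criterion can be written as
\begin{equation}\label{eq:Jpi}
J^\pi=J_0^{\bar\nu}+\E\int_0^T\big(\lambda S_q[\pi_t]-K_t\operatorname{Var}(\pi_t)\big)dt.
\end{equation}
For $q>1/3$, \citet{DJ} show that the maximum
\[
v(K)=\max_p\Big\{\lambda S_q[p]-K\int y^2p(y)\,dy\Big\}
\]
over densities is attained at a centered $q$-Gaussian $\pi_K$. It is proportional to $(\psi-Ky^2)_+^{1/(q-1)}$ for $q>1$, to $e^{-Ky^2/\lambda}$ for $q=1$, and to $(\psi+Ky^2)^{1/(q-1)}$ for $q<1$, where $\psi>0$ is explicit and continuous in $K$. The exploratory value and the optimal policy are therefore
\[
H^{(\lambda)}=H^{(0)}+\int_0^Tv(K_t)\,dt,\qquad \pi^*_t(y)=\pi_{K_t}(y-\nu^*_t).
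\]

\subsection{Control Model with Learning}\label{sec:learning}

We define the model error for actions in $\R^d$; in the linear-quadratic problem $d=1$. Let $I_y$ be the cube with center $y$ and volume $w\in(0,1/2)$. Let $\Pi$ be a Poisson process of points $(s,y,\tau)\in\R\times\R^d\times(0,\infty)$ with intensity $\Lambda\,ds\,dy\,\P(\tau\in\cdot)$, where $\E\tau<\infty$. A point is an \emph{opportunity}. It is born at time $s$, lives for a time $\tau$, and raises the reward rate of the actions in $I_y$ by $G>0$. The latent field is
\[
Z_t(\nu)=G\,\#\{(s,y,\tau)\in\Pi:\ s\leq t<s+\tau,\ \nu\in I_y\}.
\]
The agent receives the additional reward $R$, where $R_0=0$ and
\begin{equation}\label{eq:R}
dR_t=Z_t(\nu_t)\,dt+\eta\,dW^{(2)}_t.
\end{equation}
She knows the parameters and observes $Y$ and $R$, but not $\Pi$. Her criterion and value are
\[
J^\nu=J_0^\nu+\E[R_T],\qquad H=\sup_\nu J^\nu.
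\]

We make the information structure precise with a reference measure $\Q$. Under $\Q$, the following are independent: $\Pi$, the pair $(A,W^{(1)})$, a countable supply of independent uniform variables, and a standard Brownian motion $R/\eta$. The agent's information $\mcF_t$ is generated by the uniforms and by $(Y,R)$ up to time $t$. An $\mcF$-progressive process $\nu$ is admissible if
\[
\mathcal E_t=\exp\Big(\frac1{\eta^2}\int_0^tZ_s(\nu_s)\,dR_s-\frac1{2\eta^2}\int_0^tZ_s(\nu_s)^2\,ds\Big)
\]
is well defined, $\E^\Q\mathcal E_T=1$, and $\|\nu\|^2:=\E\int_0^T|\nu_t|^2dt<\infty$ under $d\P=\mathcal E_T\,d\Q$. Every bounded $\nu$ is admissible, by Novikov's condition given $\Pi$.

Let $\mcG_t=\mcF_t\vee\sigma(\Pi,A,W^{(1)})$. By Girsanov's theorem, $\P=\Q$ on $\mcG_0$ and \eqref{eq:R} holds with a $\mcG$-Brownian motion $W^{(2)}$. Under $\Q$, the $\mcF^Y$-martingales are orthogonal to $R$, so under $\P$ they are martingales for $\mcF_t\vee\sigma(\Pi)$. Hence \eqref{eq:square} holds for all admissible $\nu$.

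\section{Learning and Exploration Relation}\label{sec:relation}

\subsection{Scaling of the Latent Factor}

Evidence about an opportunity at the current action accumulates at the rate $\kappa=G^2/(2\eta^2)$. Testing a unit volume of actions thus takes a time of order $\delta=1/(\kappa w)$. Measuring ages in this unit, define
\[
m(du)=G\Lambda\delta\,\P(\tau>\delta u)\,du,\qquad M=m((0,\infty))=G\Lambda\,\E\tau.
\]
The field has mean $Mw$, and its autocorrelation at time lag $\delta u$ is $m((u,\infty))/M$.

We let $w,G,\eta,\Lambda$ and the law of $\tau$ depend on an index $n\to\infty$. We display the index only in $H_n$, $J_n^\nu$ and
\[
F_n(p)=\int_0^\infty(1-e^{-up})\,m(du),\qquad f_n(p)=F_n(p)-pF_n(1).
\]
The letter $c$ denotes constants that do not depend on $n$ or on the strategy. We make two assumptions.
\begin{itemize}
\item[(A1)] $w\to0$, $\delta\to0$, $G\to\infty$, and $Mw\log(1/w)+M^2\delta+M^2/G\to0$.
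\item[(A2)] $f_n$ converges pointwise to a finite function $f$, and $\sup_n\int(u^2\wedge u^\beta)\,m(du)<\infty$ for some $\beta\in(0,1)$.
\end{itemize}
Assumption (A1) says that opportunities are narrow, rare and large, and that testing is fast. A strategy that ignores $R$ earns $\E R_T=TMw\to0$. Whatever is earned from the field in the limit is therefore due to learning.

The function $f_n$ is concave and vanishes at $0$ and $1$. For $p\leq 1$, its integrand $1-e^{-up}-p(1-e^{-u})$ is at most $pu^2/2$ and at most $(up)^\beta$. So under (A2),
\begin{equation}\label{eq:fbound}
f_n(p)\leq c\,p^\beta\quad\text{for all }p\geq0,
\end{equation}
and $f_n\to f$ locally uniformly on $[0,\infty)$.

The limit $f$ is universal when a typical opportunity lives for much less time than $\delta$. Let $\tau=\varepsilon\delta\tau_0$, where $\tau_0$ has a fixed law with finite mean. The autocorrelation of the field at lag $\varepsilon\delta s$ is then $\rho(s)=\E(\tau_0-s)_+/\E\tau_0$, and $f_n$ depends on $n$ only through $\varepsilon$ and $M$.

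\begin{proposition}[Memory determines the entropy]\label{prop:memory}
Let $\varepsilon\to0$ and $\lambda>0$.
\begin{itemize}
\item[(i)] Suppose that $\rho$ is regularly varying with index $-q$, where $0<q<2$, and that $\Gamma(2-q)M\rho(1/\varepsilon)\to\lambda$. Then (A2) holds with $f=\lambda s_q$ and any $\beta<q\wedge1$. If $q<1$, then also $F_n(1)\to\lambda/(1-q)$.
\item[(ii)] Suppose that $\int_0^\infty s\rho(s)\,ds<\infty$ and $M\varepsilon^2\int_0^\infty s\rho(s)\,ds\to\lambda$. Then (A2) holds with $f=\lambda s_2$ and any $\beta<1$.
\item[(iii)] Conversely, let the law of $\tau_0$ be arbitrary. Suppose that for some choice of $M=M(\varepsilon)$ these functions converge on $(0,\infty)$, as $\varepsilon\downarrow0$ through the reals, to a finite limit $f\not\equiv0$. Then $f$ is a positive multiple of $s_q$ for some $q\in[0,2]$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:memory}.
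\end{proof}

Case (ii) includes exponential lifetimes, for which the field is Markov. Both (i) and (ii) are compatible with (A1). For example, take $\eta$ fixed, $\varepsilon=1/n$, $w=n^{-3}$ and $G=n^5$, and choose $\Lambda$ to give the required $M$.

\subsection{Optimal Learning}

Call a process of densities $\pi$ \emph{simple} if it is constant on the intervals of a grid $t_j=j\Delta$, $\Delta=T/N$, and its values are uniformly bounded and supported in a fixed bounded set. Its \emph{stop-loss execution} is the following strategy. On $[t_j,t_{j+1})$, use fresh uniforms to make independent draws $\xi_0,\xi_1,\dots$ from $\pi_{t_j}$, and set
\begin{equation}\label{eq:stoploss}
\ell_t=\frac{G}{\eta^2}(R_t-R_{t_j})-\kappa(t-t_j),\qquad
k(t)=\Big\lfloor-\frac1w\min_{t_j\leq r\leq t}\ell_r\Big\rfloor,\qquad \nu_t=\xi_{k(t)}.
\end{equation}
In words, the agent holds each action until its reward, net of $G/2$ per unit time, shows a loss of $w\eta^2/G$. She then draws again.

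\begin{theorem}[Exploratory control as the limit of optimal learning]\label{thm:main}
Assume (A1) and (A2) with $f=\lambda s_q$, where $\lambda>0$ and $0<q\leq2$. If $q>1/3$, assume that $\beta>1/3$.
\begin{itemize}
\item[(i)] If $\pi$ is simple and $\mcF^Y$-adapted, its stop-loss executions $\nu^n$ satisfy
\[
\liminf_n\big(J_n^{\nu^n}-TF_n(1)\big)\geq J^\pi.
\]
\item[(ii)] If $q>1/3$, then
\[
\lim_n\big(H_n-TF_n(1)\big)=H^{(\lambda)}=\sup_{\pi\text{ simple}}J^\pi.
\]
If $q\leq1/3$, then $H_n-TF_n(1)\to+\infty$.
\item[(iii)] Let $q>1/3$, and let $\nu^n$ be any admissible strategies with $H_n-J_n^{\nu^n}\to0$. Then $\E\sup_t|X_t^{\nu^n}-X_t^*|\to0$ and, for every bounded Lipschitz $\varphi$,
\[
\E\Big|\int_0^T\varphi(t,\nu^n_t)\,dt-\int_0^T\!\!\int\varphi(t,y)\,\pi^*_t(y)\,dy\,dt\Big|\longrightarrow0.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The supremum defining $H_n$ includes strategies that use the exact posterior of the field, and strategies that never randomize. By (iii), all of them must spread their actions according to the $q$-Gaussian $\pi^*$ in order to be nearly optimal. By (i) and (ii), the posterior is not needed: it suffices to execute a truncated and time-discretized version of $\pi^*$.

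The holding rule matters. An agent who draws from $\pi^*$ at fixed times and ignores $R$ pays the variance cost in \eqref{eq:Jpi} and earns nothing from the field in the limit. Under the stop-loss she stays on an opportunity once she finds it. These stays occupy a vanishing fraction of the time, so they do not show in her action distribution, yet they earn the entropy term.

The constant $TF_n(1)$ does not depend on the strategy. In the setting of Proposition \ref{prop:memory} with $q<1$, it converges to $\lambda T/(1-q)$, and the field pays $\lambda(1-q)^{-1}\int\pi_t^q$ per unit time. For $q\geq1$ it diverges, and the entropy is the finite part of the gain that determines the policy.

\section{The Value of Information}\label{sec:info}

This section does not use the linear-quadratic structure. Let $Z^a_t$ denote the part of $Z_t$ that comes from opportunities born after time $a$.

\begin{proposition}[Upper bound for every strategy]\label{prop:upper}
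Let $\nu$ be admissible and $[a,a+\Delta]\subset[0,T]$. Let $\mcH$ be contained in the $\sigma$-algebra generated by $\mcF_a$ and the points born up to time $a$. Define the probability density
\[
\bar p(y)=\frac1{w\Delta}\int_a^{a+\Delta}\P(\nu_t\in I_y\,|\,\mcH)\,dt.
\]
Then
\[
\E\Big[\int_a^{a+\Delta}Z^a_t(\nu_t)\,dt\,\Big|\,\mcH\Big]\leq\frac{\Delta}{1-w}\Big(\int F_n(\bar p(y))\,dy+Mw\log\frac1w\Big).
\]
\end{proposition}
\begin{proof}
Adding to $\Pi$ a point that is born at $s$, centered at $y$ and alive at $t$ multiplies $\mathcal E_t$ by
\[
L^y_{s,t}=\exp\Big(\int_{s\vee0}^t\one\{\nu_r\in I_y\}\big(\sqrt{2\kappa}\,dW^{(2)}_r-\kappa\,dr\big)\Big),
\]
which is a $(\P,\mcG)$-martingale in $t$. The Mecke equation \citep[Theorem 4.1]{LP} states that, for $g\geq0$, the expectation of $\sum_{x\in\Pi}g(x,\Pi)$ is the integral of $\E g(x,\Pi\cup\{x\})$ against the intensity. We apply it under $\Q$, where $\nu$ is independent of $\Pi$. For $\mcH$-measurable $\zeta\geq0$ this gives
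\begin{equation}\label{eq:mecke}
\E\big[\zeta Z^a_t(\nu_t)\big]=\int_0^{(t-a)/\delta}\!\!\int\E\big[\zeta\,L^y_{t-\delta u,t}\one\{\nu_t\in I_y\}\big]\,dy\,m(du).
\end{equation}
With $\zeta=1$, the integral over $u>(t-a)/\delta$ likewise gives the contribution of the older points.

Put $p_r(y)=\P(\nu_r\in I_y\,|\,\mcH)/w$, which is a density in $y$, and
\[
z=\E\big[L^y_{s,t}\one\{\nu_t\in I_y\}\,\big|\,\mcH\big],\qquad
x=-\E\big[\log L^y_{s,t}\,\big|\,\mcH\big]=\frac1\delta\int_{s\vee0}^tp_r(y)\,dr.
\]
Here $s\geq a$, or $s$ is arbitrary and $\mcH$ is trivial. By Jensen's inequality,
\[
1-(1-w)z=\E\big[L^y_{s,t}\,w^{\one\{\nu_t\in I_y\}}\,\big|\,\mcH\big]\geq\exp\big(-x-wp_t(y)\log(1/w)\big).
\]
Hence
\begin{equation}\label{eq:key}
(1-w)z\leq1-e^{-x}+wp_t(y)\log(1/w).
\end{equation}
Insert this in \eqref{eq:mecke} with $s=t-\delta u$. The last term integrates to at most $Mw\log(1/w)$ for each $t$. For fixed $u$ and $y$, set $x=0$ when $t<a+\delta u$. The integral of $x$ over $t\in[a,a+\Delta]$ is then at most $\Delta u\bar p(y)$. By concavity, the integral of $1-e^{-x}$ is at most $\Delta(1-e^{-u\bar p(y)})$. Integrating in $u$ and $y$ finishes the proof.
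\end{proof}

For the matching bound, let $\mcP_j$ be generated by $(Y,R)$ up to time $t_j$ and the uniforms used on earlier grid intervals.

\begin{proposition}[The stop-loss attains the bound]\label{prop:lower}
Assume (A1) and (A2). Fix the grid, a bounded set $S$ and a number $p_{\max}$. Suppose that on $[t_j,t_{j+1})$ the agent uses \eqref{eq:stoploss} with a $\mcP_j$-measurable density $p\leq p_{\max}$ supported in $S$. Let $\zeta\in[0,1]$ and the function $\varphi:S\to[-1,1]$ be $\mcP_j$-measurable. Then, uniformly in $p,\zeta,\varphi$ and $t\in[t_j,t_{j+1}]$,
\begin{align}
\E\Big[\zeta\int_{t_j}^{t_{j+1}}Z_r(\nu_r)\,dr\Big]&\geq\Delta\,\E\Big[\zeta\int F_n(p(y))\,dy\Big]-o(1),\label{eq:gain}\\
\E\Big|\int_{t_j}^t\varphi(\nu_r)\,dr-(t-t_j)\int\varphi\,p\Big|&=o(1).\label{eq:occupation}
\end{align}
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

It remains to account for opportunities that survive from one grid interval to the next.

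\begin{lemma}[Old opportunities]\label{lem:old}
Assume (A1) and (A2) and fix the grid. Suppose that actions lie in a fixed bounded set, or that $d=1$ and $\beta>1/3$. Then, uniformly over admissible strategies,
\[
\sum_j\E\int_{t_j}^{t_{j+1}}\big(Z_t-Z_t^{t_j}\big)(\nu_t)\,dt\leq o(1)\,(1+\|\nu\|^2).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:old}.
\end{proof}

\section{Extension to Controlled Diffusions}\label{sec:diffusion}

We now allow nonlinear dynamics and controlled volatility, and let the latent field act on the state as well as on the reward. Actions lie in a compact box $\U\subset\R^d$ with nonempty interior. The state, which may be multidimensional, and the criterion are
\begin{align*}
dX_t&=b(t,X_t,\nu_t)\,dt+\sigma(t,X_t,\nu_t)\,dW^{(1)}_t+\mathbf e\,dR_t,\\
J^\nu_n&=\E\Big[g(X_T)+\int_0^Tr(t,X_t,\nu_t)\,dt+e_0R_T\Big],
\end{align*}
where $X_0$ and $\mathbf e$ are constant vectors and $e_0\in\R$. The functions $b,\sigma,r$ are bounded and uniformly continuous, and $b,\sigma$ are uniformly Lipschitz in $x$. The information structure is that of Section \ref{sec:learning} with $W^{(1)}$ in place of $Y$; the strategies that we construct observe only $X$ and $R$. Again $H_n=\sup_\nu J_n^\nu$.

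For a function $V(t,x)$ write
\[
\mathsf H(t,x,\nu)=r+b\cdot\nabla V+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2V).
\]
As in \citet{DJ}, we assume that the limiting Hamilton--Jacobi--Bellman equation has a classical solution. Here this means $V\in C^{1,2}$ with $V(T,\cdot)=g$ and with $V,\nabla V,\nabla^2V$ bounded and uniformly continuous. The suprema below are over densities on $\U$.

\begin{theorem}[Exploratory equations from learning]\label{thm:diffusion}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] Let $\mathbf e=0$ and $e_0=1$. If $V$ is a classical solution of
\begin{equation}\label{eq:hjb1}
\partial_tV+\sup_p\int_\U\big(\mathsf H\,p+f(p)\big)\,d\nu=0,
\end{equation}
then $H_n-TF_n(1)\to V(0,X_0)$.
\item[(ii)] Let $\mathbf e$ and $e_0$ be arbitrary. Suppose that $\eta$ is fixed, $MG\delta\to0$, and $F_n$ has a finite limit $F$. If $V$ is a classical solution of
\begin{equation}\label{eq:hjb2}
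\partial_tV+\frac{\eta^2}2\mathbf e^\top\nabla^2V\,\mathbf e+\sup_p\int_\U\big(\mathsf H\,p+(e_0+\mathbf e\cdot\nabla V)_+\,F(p)\big)\,d\nu=0,
\end{equation}
then $H_n\to V(0,X_0)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:diffusion}.
\end{proof}

When the autocorrelation decays like $1/s$, we have $f=\lambda s_1$, and \eqref{eq:hjb1} is the finite-horizon form of the exploratory equation of \citet{WZZ}, with its Gibbs policy and averaged diffusion matrix.

Part (ii) applies to the example after Proposition \ref{prop:memory} for every $q<1$, with $F(p)=\lambda p^q/(1-q)$. The temperature is then $\lambda(e_0+\mathbf e\cdot\nabla V)_+$. The agent explores in proportion to what a discovery would be worth in her present state, and does not explore where it would hurt her. State-dependent temperatures have been designed for non-convex optimization \citep{GXZ}; here the temperature is dictated by the learning problem.

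\section{Conclusions}\label{sec:conclusion}

For a latent field of rare opportunities, the entropy in exploratory control is the expected reward of optimal learning. The memory of the field selects the member of the Tsallis family. Long memory calls for heavy-tailed exploration, short memory for compactly supported exploration, and Gaussian exploration lies on the boundary between them.

The result has limits. The field is Poisson, its opportunities have a known common size, and we give no rate of convergence. Indices $q>2$ do not arise in this model, and Theorem \ref{thm:diffusion} assumes a classical solution. With random sizes, a single stop-loss is no longer matched to every opportunity, and identifying the temperature is an open problem. It would also be of interest to index opportunities by state as well as action, and to let several agents compete for them.

\appendix
\section*{Appendix}
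\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{prop:memory}}\label{app:memory}

We use the following facts from \citet[Chapter 1]{BGT}. Let $\phi>0$ be locally bounded on $[0,\infty)$ and regularly varying at infinity with index $\alpha$. If $\alpha>-1$, Karamata's theorems give, as $x\to\infty$,
\[
\int_0^x\phi(s)\,ds\sim\frac{x\phi(x)}{\alpha+1},\qquad\int_0^\infty e^{-s/x}\phi(s)\,ds\sim\Gamma(\alpha+1)\,x\phi(x).
\]
For any $\alpha$ and any $\alpha'>\alpha$, Potter's bound gives $\phi(ux)\leq2u^{\alpha'}\phi(x)$ for $u\geq1$ and large $x$. Finally, if $\phi>0$ is measurable and $\phi(ux)/\phi(x)$ has a positive finite limit for every $u>0$, that limit is a power of $u$.

Since $m((u,\infty))=M\rho(u/\varepsilon)$, integration by parts gives
\[
F_n(p)=pM\varepsilon\int_0^\infty e^{-\varepsilon ps}\rho(s)\,ds.
\]
Therefore
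\begin{equation}\label{eq:frep}
\frac{f_n(p)}p=\int_p^1M\varepsilon^2\,U(\varepsilon r)\,dr,\qquad U(r)=\int_0^\infty e^{-rs}s\rho(s)\,ds.
\end{equation}

In case (i), $U(r)\sim\Gamma(2-q)\rho(1/r)/r^2$ as $r\to0$. In case (ii), $U(r)\to\int_0^\infty s\rho(s)\,ds$. In both cases $M\varepsilon^2U(\varepsilon r)\to\lambda r^{q-2}$, locally uniformly by monotonicity. So $f_n\to\lambda s_q$ by \eqref{eq:frep}. Next,
\[
\int(u^2\wedge u^\beta)\,m(du)=2M\varepsilon^2\int_0^{1/\varepsilon}s\rho(s)\,ds+\beta\int_1^\infty u^{\beta-1}M\rho(u/\varepsilon)\,du.
\]
The first term is bounded in both cases. For the second, Potter's bound in case (i) gives $M\rho(u/\varepsilon)\leq cu^{-q'}$ with $\beta<q'<q$. In case (ii), the inequality $\rho(x)\leq2x^{-2}\int_0^\infty s\rho(s)\,ds$ gives $M\rho(u/\varepsilon)\leq cu^{-2}$. If $q<1$, then $F_n(1)\sim\Gamma(1-q)M\rho(1/\varepsilon)\to\lambda/(1-q)$.

For (iii), note that $U(r)$ is nonincreasing and $r^2U(r)=\int_0^\infty e^{-s}s\rho(s/r)\,ds$ is nondecreasing. The integrands in \eqref{eq:frep} share these two properties, and their integrals converge. They are thus locally bounded and locally equi-Lipschitz, and so they converge locally uniformly. The limit is positive everywhere, since otherwise the two properties force it to vanish identically. Hence $U(\varepsilon r)/U(\varepsilon)$ has a positive finite limit, which must be a power $r^{q-2}$. The same two properties give $0\leq q\leq2$, and \eqref{eq:frep} identifies $f$. \qed

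\subsection{Proof of Lemma \ref{lem:old}}\label{app:old}

For $0\leq\alpha<\beta$ we have
\begin{equation}\label{eq:tail}
\int u^\alpha\,(1\wedge\delta u/\Delta)^{1/2}\,m(du)\longrightarrow0.
\end{equation}
Indeed, for $k\geq1$ the integral is at most $Mk^\alpha(\delta k/\Delta)^{1/2}+ck^{\alpha-\beta}$. Let $n\to\infty$ and then $k\to\infty$.

An opportunity of age $\delta u$ is old only at times in the set $E_u$ of $t\in[0,T]$ that lie within $\delta u$ of the preceding grid point. This set has length $T(1\wedge\delta u/\Delta)$. If actions are bounded, only points with centers in a fixed bounded set $S'$ matter. Counting all of them bounds the sum in the lemma by $|S'|\int|E_u|\,m(du)$, which tends to zero by \eqref{eq:tail}.

Now let $d=1$. For $1/3<\alpha<1$ and $p\geq0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int p^\alpha\,dy\leq c\Big(\int(1+y^2)\,p\,dy\Big)^\alpha,
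\end{equation}
because $(1+y^2)^{-\alpha/(1-\alpha)}$ is integrable. Fix $1/3<\alpha<\beta\wedge\frac12$. Let $p_r(y)=\P(\nu_r\in I_y)/w$ for $r\geq0$ and $p_r=0$ for $r<0$, and let $p^{t,u}$ be the average of $p_r$ over $[t-\delta u,t]$. Then
\[
\int_0^T\!\!\int(1+y^2)\,p^{t,u}(y)\,dy\,dt\leq2T+\|\nu\|^2.
\]
Use the version of \eqref{eq:mecke} for older points, the bound \eqref{eq:key} with trivial $\mcH$, and $1-e^{-x}\leq x^\alpha$. The sum in the lemma is at most
\[
2TMw\log\frac1w+2\int u^\alpha\int_{E_u}\!\int\big(p^{t,u}(y)\big)^\alpha dy\,dt\,m(du).
\]
By \eqref{eq:holder} and H\"older's inequality in $t$, the second term is at most
\[
c\,(2T+\|\nu\|^2)^\alpha\int u^\alpha|E_u|^{1-\alpha}\,m(du).
\]
Since $1-\alpha>1/2$, the claim follows from \eqref{eq:tail}. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Write $a=t_j$ and $W=W^{(2)}$. Let $S'=S+[-\frac12,\frac12]^d$, and let $\bar N_r$ count the opportunities alive at time $r$ with center in $S'$. This process is stationary with mean $|S'|M/G$, and $N_r:=Z_r(\nu_r)/G\leq\bar N_r$. By \eqref{eq:R},
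\begin{equation}\label{eq:ell}
d\ell_r=d\ell^0_r+2\kappa N_r\,dr,\qquad d\ell^0_r=\sqrt{2\kappa}\,dW_r-\kappa\,dr.
\end{equation}
Given $\mcP_j$ and $\Pi$, the draws are i.i.d.\ with density $p$ and independent of the increments of $W$ after $a$. If we also condition on $W$, the event $\{k(s)\leq k\}$ is determined by $\xi_0,\dots,\xi_k$. So $k(s)$ is a stopping time for the sequence of draws.

\medskip\noindent\emph{Step 1: distance from the running minimum.}
Let $\Omega_s$ be the event that $\int_r^s\bar N\leq(s-r)/4$ for all $r<s$. The maximal ergodic inequality states that the supremum of such backward averages of a nonnegative stationary process exceeds $x$ with probability at most its mean divided by $x$. Thus $\P(\Omega_s^c)\leq cM/G$. On $\Omega_s$, \eqref{eq:ell} gives
\begin{equation}\label{eq:cusum}
\ell_s-\min_{a\leq r\leq s}\ell_r\leq\Xi_s:=\sup_{a\leq r\leq s}\Big(\sqrt{2\kappa}\,(W_s-W_r)-\frac\kappa2(s-r)\Big).
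\end{equation}
By time reversal, $\Xi_s$ is stochastically dominated by an exponential variable with mean $2$.

\medskip\noindent\emph{Step 2: the probability of missing an opportunity.}
Fix $y$ and $a\leq s=t-\delta u$. Let $\E'$ denote expectation given $\mcP_j$ and $\Pi$, and set
\[
z=\E'\big[L^y_{s,t}\one\{\nu_t\in I_y\}\big],\qquad p^w(y)=\frac1w\int_{I_y}p.
\]
Let $n_y$ be the number of indices $k(s)<k\leq k(t)$ with $\xi_k\in I_y$. If $\nu_t\notin I_y$, each of these draws has been stopped out by time $t$, and $\ell$ fell by exactly $w$ while it was held. If the draw held at time $s$ lies in $I_y$, it too has been stopped out, at a level below $\ell_s$. Since $\ell-\ell^0$ is nondecreasing, $\log L^y_{s,t}\leq-wn_y$ on $\{\nu_t\notin I_y\}$. As $\E'L^y_{s,t}=1$,
\begin{equation}\label{eq:miss}
1-z\leq\E'\big[e^{-wn_y}\big].
\end{equation}

Let $\bar n$ be the average of $\bar N$ over $[s,t]$. On $\Omega_s$, \eqref{eq:stoploss}, \eqref{eq:ell} and \eqref{eq:cusum} give
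\[
w\big(k(t)-k(s)\big)\geq\Theta:=-(\ell^0_t-\ell^0_s)-2\kappa(t-s)\bar n-\Xi_s-w.
\]
The variable $\Theta$ depends only on $W$ and $\Pi$. Given these and $\mcP_j$, the draws after index $k(s)$ are i.i.d., and each falls in $I_y$ with probability $wp^w(y)$. Put $\theta=(1-e^{-w})p^w(y)\leq wp_{\max}$. Counting only the first $\lceil\Theta_+/w\rceil$ of those draws, we obtain on $\Omega_s$, for large $n$,
\[
\E'\big[e^{-wn_y}\big]\leq\E'\big[(1-w\theta)^{\lceil\Theta_+/w\rceil}\big]\leq\E'\big[e^{-\theta\Theta}\big]
\leq\frac{e^{\theta w}}{1-2\theta}\exp\big(-\kappa(t-s)\,\theta\,(1-\theta-2\bar n)\big).
\]
The last step uses the independence of $\Xi_s$ and $\ell_t^0-\ell^0_s$.

Now $\kappa(t-s)=u/w$ and $\theta/w\geq(1-w)p^w(y)$. Let $\iota=w+\theta+2\bar n$. If $\iota\leq1/2$, the last exponential is at most $e^{-up^w(y)(1-\iota)}\leq e^{-up^w(y)}+\iota$. If $\iota>1/2$, we use $1-z\leq2\iota$ instead. In all cases, \eqref{eq:miss} yields
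\[
z\geq1-e^{-up^w(y)}-c\,(w+\bar n)-\one_{\Omega_s^c}.
\]
The error terms have expectation at most $c(w+M/G)$.

\medskip\noindent\emph{Step 3: the gain.}
Insert this bound in \eqref{eq:mecke} for $y\in S'$, and integrate over $t$. The left side of \eqref{eq:gain} is at least
\[
\Delta\,\E\Big[\zeta\int F_n(p^w(y))\,dy\Big]-cM\Big(w+\frac MG\Big)-c\int(1\wedge\delta u/\Delta)\,m(du).
\]
The last term accounts for the ages $u>(t-a)/\delta$. Both errors vanish, by (A1) and \eqref{eq:tail}. Since $F_n$ is concave and $p^w$ is an average of translates of $p$, we have $\int F_n(p^w)\geq\int F_n(p)$. This proves \eqref{eq:gain}.

\medskip\noindent\emph{Step 4: the occupation measure.}
Let $\tilde\varphi=\varphi-\int\varphi p$. By \eqref{eq:ell},
\[
\int_a^t\tilde\varphi(\nu_r)\,dr=-\frac1\kappa\int_a^t\tilde\varphi(\nu_r)\,d\ell_r+\sqrt{\frac2\kappa}\int_a^t\tilde\varphi(\nu_r)\,dW_r+2\int_a^t\tilde\varphi(\nu_r)N_r\,dr.
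\]
The last two terms tend to zero in $L^1$, because $\kappa=1/(w\delta)\to\infty$ and $M/G\to0$. Each completed holding period lowers $\ell$ by $w$, so
\[
\Big|\int_a^t\tilde\varphi(\nu_r)\,d\ell_r+w\sum_{k\leq k(t)}\tilde\varphi(\xi_k)\Big|\leq2\Big(\ell_t-\min_{a\leq r\leq t}\ell_r+2w\Big).
\]
The right side is bounded in probability by Step 1. Since $\ell-\ell^0$ is nondecreasing, $\E k(t)\leq c\kappa/w$. Wald's second identity then gives
\[
\E\Big(\frac w\kappa\sum_{k\leq k(t)}\tilde\varphi(\xi_k)\Big)^2\leq c\,\frac w\kappa\longrightarrow0.
\]
Thus $\int_a^t\tilde\varphi(\nu_r)\,dr\to0$ in probability, with bounds that are uniform in $p,\varphi,t$. This integral is bounded, so \eqref{eq:occupation} follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\emph{Step 1: the lower bounds.}
Let $\pi$ be simple with means $\bar\nu$. By \eqref{eq:gain} and the locally uniform convergence of $f_n$,
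\[
\liminf_n\big(\E R_T-TF_n(1)\big)\geq\lambda\,\E\int_0^TS_q[\pi_t]\,dt.
\]
By \eqref{eq:occupation}, the bounded processes $\nu^n_t-\bar\nu_t$ and $(\nu^n_t)^2-\int y^2\pi_t(y)\,dy$ have integrals over each time interval that tend to zero in $L^2$. Approximation by step processes shows that their integrals against any fixed square integrable $\mcF^Y$-adapted process tend to zero in $L^1$. Here we use that the law of $Y$ does not depend on $n$. In particular, $X^{\nu^n}_t-X^{\bar\nu}_t$ is bounded and tends to zero in $L^2$. It follows that
\[
J_0^{\nu^n}\longrightarrow J_0^{\bar\nu}-\E\int_0^TK_t\operatorname{Var}(\pi_t)\,dt,
\]
which proves (i).

Let $q>1/3$. Approximate $\nu^*$ in $L^2$ by bounded adapted step processes. Center at these the densities $\pi_{K_{t_j}}$, truncated symmetrically and renormalized. By \eqref{eq:Jpi} and dominated convergence, $J^\pi$ approaches $H^{(\lambda)}$. Hence $\liminf_n(H_n-TF_n(1))\geq H^{(\lambda)}$.

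Let $q\leq1/3$. Take the density $p$ that consists of $\iota(1+|y|)^{-3}$ on $[-k,k]$ together with the remaining mass spread uniformly on $[-1,1]$. Then
\[
\lambda S_q[p]-K_t\operatorname{Var}(p)\geq2\Big(\frac{\lambda\iota^q}{1-q}-\iota K_t\Big)\log(1+k)-c.
\]
For small $\iota>0$ this tends to infinity with $k$, uniformly in $t$. By (i), $H_n-TF_n(1)\to\infty$. From now on $q>1/3$.

\medskip\noindent\emph{Step 2: a static estimate.}
We claim that for each $\iota>0$ there is $c_\iota>0$ such that
\begin{equation}\label{eq:static}
\int f_n(p)\,dy-K\int y^2p\,dy\leq v(K)-c_\iota\one\{\|p-\pi_K\|_{L^1}>\iota\}+o(1),
\end{equation}
uniformly over densities $p$ with finite variance and $K\in[\min_tK_t,\max_tK_t]$.

Set $\chi_K=f'(\pi_K(0))$. From the explicit form of $\pi_K$, the number $\pi_K(y)$ is the unique maximizer over $x\geq0$ of the strictly concave function $f(x)-(\chi_K+Ky^2)x$. Take $K^n\to K$ and densities $p^n$, and define
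\[
g_n(y)=\sup_{x\geq0}\big\{f_n(x)-(\chi_{K^n}+K^ny^2)x\big\}.
\]
The functions in braces are concave and converge locally uniformly. So their suprema converge, and any asymptotic maximizers converge to $\pi_K(y)$. Moreover $0\leq g_n(y)\leq g_n(0)$, and \eqref{eq:fbound} gives $g_n(y)\leq c|y|^{-2\beta/(1-\beta)}$ for large $|y|$. This is integrable because $\beta>1/3$. By dominated convergence, $\chi_{K^n}+\int g_n\to v(K)$. Now
\[
\int f_n(p^n)-K^n\!\int y^2p^n=\chi_{K^n}+\int g_n-\int\Big(g_n-f_n(p^n)+(\chi_{K^n}+K^ny^2)p^n\Big),
\]
and the last integrand is nonnegative. The upper limit of the left side is therefore at most $v(K)$. If the left side tends to $v(K)$, that integrand tends to zero almost everywhere along a subsequence. Then $p^n\to\pi_K$ almost everywhere, and in $L^1$ by Scheff\'e's lemma. This argument applies along every subsequence, and $v(K)$ and $\pi_K\in L^1$ are continuous in $K$. So \eqref{eq:static} follows by compactness of the range of $K$.

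\medskip\noindent\emph{Step 3: nearly optimal strategies are bounded in $L^2$.}
Let $\nu$ be admissible and $\mu=\mu^\nu$. Fix a grid and define
\[
p_j(y)=\frac1{w\Delta}\int_{t_j}^{t_{j+1}}\P(\nu_t-\mu_{t_j}\in I_y\,|\,\mcF_{t_j})\,dt.
\]
This is a translate of the density in Proposition \ref{prop:upper} with $\mcH=\mcF_{t_j}$. Applying \eqref{eq:fbound} and \eqref{eq:holder} to that density gives
\[
\sum_j\Delta\,\E\Big(\int f_n(p_j)\Big)_+\leq c\,(1+\|\nu\|^2)^\beta.
\]
We also have $\int F_n(p_j)=F_n(1)+\int f_n(p_j)$ and $wF_n(1)\leq wM\to0$. Hence Proposition \ref{prop:upper}, Lemma \ref{lem:old} and \eqref{eq:square} yield
\begin{equation}\label{eq:master}
J_n^\nu-TF_n(1)\leq H^{(0)}-\E\int_0^TK_t(\nu_t-\mu_t)^2dt+\sum_j\Delta\,\E\int f_n(p_j)+o(1)(1+\|\nu\|^2).
\end{equation}
From the definition of $\mu$,
\begin{equation}\label{eq:deviation}
X^\nu_t-X^*_t=\int_0^te^{\int_s^tb_r\,dr}\gamma_s(\nu_s-\mu_s)\,ds,\qquad|\mu_t-\nu^*_t|\leq c\,|X^\nu_t-X^*_t|.
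\end{equation}
Thus $\|\nu\|^2\leq c(1+\|\nu-\mu\|^2)$. For large $n$, the right side of \eqref{eq:master} is bounded above and tends to $-\infty$ with $\|\nu\|$, uniformly in $n$. So $H_n$ is finite for large $n$ and, by Step 1, any sequence $\nu=\nu^n$ with $H_n-J_n^{\nu^n}\to0$ has bounded norm. Fix such a sequence.

\medskip\noindent\emph{Step 4: the upper bound.}
Let $\omega(\Delta)$ denote quantities that tend to zero with $\Delta$, uniformly in $n$. The processes $Y$ and $h^{(1)}$ are c\`adl\`ag, have square integrable suprema, and have a law that does not depend on $n$. Together with the bound on $\|\nu\|$, this gives
\[
\sum_j\E\int_{t_j}^{t_{j+1}}|\mu_t-\mu_{t_j}|^2dt\leq\omega(\Delta).
\]
We may therefore replace $K_t$ and $\mu_t$ in \eqref{eq:master} by their values at $t_j$. Furthermore,
\[
\E\Big[\int_{t_j}^{t_{j+1}}(\nu_t-\mu_{t_j})^2dt\,\Big|\,\mcF_{t_j}\Big]=\Delta\int y^2p_j(y)\,dy-\frac{\Delta w^2}{12}.
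\]
Now \eqref{eq:static} gives
\begin{equation}\label{eq:final}
J_n^\nu-TF_n(1)\leq H^{(\lambda)}-c_\iota\sum_j\Delta\,\P\big(\|p_j-\pi_{K_{t_j}}\|_{L^1}>\iota\big)+\omega(\Delta)+o(1).
\end{equation}
Letting $n\to\infty$ and then $\Delta\to0$ completes the proof of (ii).

\medskip\noindent\emph{Step 5: convergence of actions and states.}
The left side of \eqref{eq:final} tends to $H^{(\lambda)}$, and $\iota$ is arbitrary. So
\begin{equation}\label{eq:L1}
\lim_{\Delta\to0}\limsup_n\sum_j\Delta\,\E\|p_j-\pi_{K_{t_j}}\|_{L^1}=0.
\end{equation}
Let $\phi(t,x,y)$ be bounded and Lipschitz, and consider $\int_0^T\phi(t,\mu_t,\nu_t-\mu_t)\,dt$. Replacing $t$ and $\mu_t$ by their grid values costs $\omega(\Delta)$ in $L^1$. Replacing the integral over each grid interval by its conditional expectation given $\mcF_{t_j}$ costs $O(\sqrt\Delta)$, because the errors are martingale differences of size $O(\Delta)$. That conditional expectation equals $\Delta\int\phi(t_j,\mu_{t_j},y)p_j(y)\,dy+O(w\Delta)$. By \eqref{eq:L1},
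\begin{equation}\label{eq:young}
\E\Big|\int_0^T\Big(\phi(t,\mu_t,\nu_t-\mu_t)-\int\phi(t,\mu_t,y)\,\pi_{K_t}(y)\,dy\Big)dt\Big|\longrightarrow0.
\end{equation}

Take $\phi$ to be a Lipschitz function of $t$ times a symmetric truncation of $y$. Since $\pi_K$ is symmetric and $\|\nu-\mu\|$ is bounded, approximation shows that the integral of $\nu-\mu$ against any deterministic function in $L^2[0,T]$ tends to zero in $L^1$. By \eqref{eq:deviation}, $\E|X^\nu_t-X^*_t|\to0$ for each $t$. The same formula bounds the $\frac12$-H\"older norm of $X^\nu-X^*$ in $L^2$. Hence $\E\sup_t|X^\nu_t-X^*_t|\to0$ and $\E\sup_t|\mu_t-\nu^*_t|\to0$. Taking $\phi(t,x,y)=\varphi(t,x+y)$ in \eqref{eq:young} proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:diffusion}}\label{app:diffusion}

We treat the two cases together. Let $(\Phi_n,\Phi)=(f_n,f)$ in case (i) and $(\Phi_n,\Phi)=(F_n,F)$ in case (ii). These functions are concave, and $\Phi_n\to\Phi$ locally uniformly. Put $\vartheta_t=e_0+\mathbf e\cdot\nabla V(t,X_t)$, which equals $1$ in case (i). Let $\bar{\mathsf H}(t,x)$ be the supremum in \eqref{eq:hjb1} or \eqref{eq:hjb2}. Both $\mathsf H$ and $\bar{\mathsf H}$ are bounded and uniformly continuous. It\^o's formula gives, for every strategy,
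\begin{equation}\label{eq:ito}
J_n^\nu=V(0,X_0)+\E\int_0^T\big(\mathsf H(t,X_t,\nu_t)-\bar{\mathsf H}(t,X_t)+\vartheta_tZ_t(\nu_t)\big)dt.
\end{equation}

\medskip\noindent\emph{Step 1: freezing the state.}
We show that $t$, $X_t$ and $\vartheta_t$ in the coefficients of \eqref{eq:ito} may be replaced by their grid values, with an error $\omega(\Delta)+o(1)$ that is uniform over strategies. In case (i) this follows from the boundedness of $b$ and $\sigma$.

In case (ii), let $Q_j=\int_{t_j}^{t_{j+1}}Z_t(\nu_t)\,dt$, and define $\bar N$ as in Appendix \ref{app:lower} with $S=\U$. Choose $k_n\to\infty$ with $k_nMG\delta\to0$. Let $Q_j'$ be the part of $Q_j$ that comes from opportunities born after $t_j$, while their age is at most $k_n\delta$. By Lemma \ref{lem:old} and (A2),
\[
\E(Q_j-Q_j')\leq o(1)+c\,m((k_n,\infty))=o(1).
\]
Fix $t\in[t_j,t_{j+1})$, and condition on $\mcF_t$ and the points born up to time $t$. Since $\U$ and $F_n(1)$ are bounded, Proposition \ref{prop:upper} and \eqref{eq:fbound} show that later points contribute at most $c\Delta$ to $Q'_j$ in conditional expectation. In particular $\E Q_j'\leq c\Delta$. Earlier points contribute at most $Gk_n\delta\bar N_t$ after time $t$. Expanding the square as a double integral, and using $Z_t(\nu_t)\leq G\bar N_t$ and $\E\bar N_t^2\leq cM/G$, we obtain
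\[
\E(Q_j')^2\leq c\Delta\,\E Q_j'+c\,k_nMG\delta\leq c\Delta^2+o(1).
\]
The expected oscillation of $X$ on a grid interval is thus at most $c\sqrt\Delta+o(1)$. By the Cauchy--Schwarz inequality,
\[
\E\Big[Q_j\sup_{t_j\leq t\leq t_{j+1}}|\vartheta_t-\vartheta_{t_j}|\Big]\leq\Delta\,\omega(\Delta)+o(1).
\]
Summing over $j$ proves the claim.

\medskip\noindent\emph{Step 2: step densities.}
Fix $\iota>0$. Partition $\U$ into finitely many boxes $\U_i$ on each of which $\mathsf H(t,x,\cdot)$ oscillates by at most $\iota$, for all $(t,x)$. Call a density that is constant on these boxes a step density. Averaging a density over the boxes does not decrease $\int\Phi(p)$, and changes $\int\mathsf Hp$ by at most $\iota$. The step densities form a compact set. Hence there is a finite set of them over which the maximum is within $2\iota$ of $\bar{\mathsf H}(t,x)$, for all $(t,x)$.

Next, let $P$ be a probability measure on $\U$ and $\bar p(y)=P(I_y)/w$. Enlarge the outer boxes by a layer of width $w^{1/d}/2$, so that the resulting boxes $\U_i'$ cover the support of $\bar p$. Let $P_i=\int_{\U'_i}\bar p$. By Jensen's inequality,
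\[
\int\Phi_n(\bar p)\leq\sum_i|\U_i'|\,\Phi_n(P_i/|\U_i'|)=\sum_i|\U_i|\,\Phi(P_i/|\U_i|)+o(1).
\]
The step density with masses $P_i$ integrates $\mathsf H$ to within $\iota+o(1)$ of $\int\mathsf H\,dP$. Therefore, uniformly in $P$ and $(t,x)$,
\begin{equation}\label{eq:box}
\int\mathsf H\,dP+(e_0+\mathbf e\cdot\nabla V)_+\int\Phi_n(\bar p)\leq\bar{\mathsf H}+\iota+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Let $\tilde H_n=H_n-TF_n(1)$ in case (i) and $\tilde H_n=H_n$ in case (ii). In the frozen version of \eqref{eq:ito}, bound $\vartheta_{t_j}$ by its positive part. Apply Lemma \ref{lem:old}, Proposition \ref{prop:upper} with $\mcH=\mcF_{t_j}$, and \eqref{eq:box} with $P$ the conditional law of $\nu_t$ averaged over the grid interval. This gives
\[
\limsup_n\tilde H_n\leq V(0,X_0)+T\iota+\omega(\Delta).
\]

For the lower bound, the agent acts as follows on $[t_j,t_{j+1})$. If $\vartheta_{t_j}\geq0$, she uses the stop-loss execution of the best density at $(t_j,X_{t_j})$ from the finite set in Step 2. Proposition \ref{prop:lower} applies on this event, with $\zeta$ proportional to $(\vartheta_{t_j})_+$ and $\varphi$ proportional to $\mathsf H(t_j,X_{t_j},\cdot)$. If $\vartheta_{t_j}<0$, then $\bar{\mathsf H}=\max_\nu\mathsf H$ at $(t_j,X_{t_j})$, and she holds a constant action within $\iota$ of this maximum. On this event, \eqref{eq:mecke} and Lemma \ref{lem:old} bound the expected integral of $Z_t(\nu_t)$ by $\Delta Mw+o(1)=o(1)$. The frozen version of \eqref{eq:ito} now gives
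\[
\liminf_n\tilde H_n\geq V(0,X_0)-2T\iota-\omega(\Delta).
\]
Let $\Delta\to0$ and $\iota\to0$. \qed

\end{document}
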